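# Oracle property of the cross-validated adaptive group bridge in partially linear models: a sharp bound on the bridge index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle property of the adaptive group bridge estimator is known for deterministic penalty levels. In practice, the weights are reciprocal norms of a least squares fit to the whole sample, and the penalty level λ and index γ are cross-validated on that same sample. We prove the oracle property for this estimator under K-fold cross-validation, with K fixed, when γ ranges over a compact subset of (0, γ_K), where
$$\gamma_K=\frac{3K-1-\sqrt{(K-1)(5K-1)}}{2K}.$$
We assume a well-conditioned covariance, fourth moments, nonzero groups of constant order, $o(\sqrt n)$ parameters and a diverging number $m$ of null groups. The level λ ranges over a half-line whose endpoint corresponds to a threshold that is a slowly diverging multiple of the standard error. The bound is sharp. With identity covariance and a low enough endpoint, one candidate index above γ_K causes $m^{1-o(1)}$ null groups to be selected.

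**MSC:** 62J07; 62E20; 62F12

**Keywords:** adaptive group bridge; cross-validation; oracle property; partially linear model

## 1 Introduction

We work with the partially linear model
$$Y=\mathbf x^T\boldsymbol\beta_0+f(U)+\varepsilon. \tag{1}$$
The covariates $\mathbf x$ form $p_n$ groups of sizes $d_1,\dots,d_{p_n}$, the variable $U$ lies in $[0,1]$, the function $f$ is unknown, and the centred error $\varepsilon$ is independent of $(\mathbf x,U)$.

Wang and Wang [1] estimate $\boldsymbol\beta_0$ with the penalty $\sum_j\lambda_j\|\boldsymbol\beta_j\|^\gamma$, building on [2–4]. Their Theorem 3.3 gives the oracle property for a fixed $\gamma\in(0,1)$ and deterministic $\lambda_j$ that obey separate rate conditions on the nonzero and null groups. Their implementation is outside that theorem. It takes $\lambda_j=\lambda/\|\tilde{\boldsymbol\beta}_j\|$, with $\tilde{\boldsymbol\beta}$ the least squares estimate as in [5], and cross-validates $(\lambda,\gamma)$.

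Oracle theory for concave penalties now reaches ultra-high dimensions [6, 7], for penalty levels in a prescribed range. Consistent data-driven tuning has been obtained from information criteria [8, 9] and from cross-validation with a vanishing training fraction [10, 11]. Ordinary multifold cross-validation is inconsistent in fixed dimension [12]. However, Meinshausen [13] conjectured that it is consistent for the relaxed lasso, and Zou, Wang and Li [14] proved consistency of an even split in change-point problems. The idea that an adaptively chosen spurious effect has a diverging validation cost is already present in [14].

Full-sample weights create a further difficulty: each training fit has seen its validation fold. Ballout, Etievant and Viallon [15] pointed out this defect for the adaptive lasso and demonstrated it numerically. We know of no published result that determines when the oracle property survives it.

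We answer this question for weights $\|\tilde{\boldsymbol\beta}_j\|^{-a}$, $a\ge1/2$, and a fixed number $K$ of folds. Put
$$a_K(\gamma)=(1-\gamma)+\frac{K}{K-1}(1-\gamma)^2. \tag{2}$$
Under dimension and moment conditions close to those of [1], and with λ above a floor, we prove two results.

1. If $a<a_K(\gamma)$ on the compact set of candidate indices, the estimator has the oracle property for every well-conditioned covariance. Cross-validation may search a continuum of pairs $(\lambda,\gamma)$.
2. If $a>a_K(\gamma)$ for one candidate index, the covariance is the identity and the floor is low, selection fails with probability tending to one.

Section 2 defines the estimator and Section 3 states the theorems. Section 4 draws consequences for tuning, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Cross-validated adaptive group bridge in the partially linear model

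Let $(\mathbf x_i,U_i,Y_i)$, $1\le i\le n$, be independent copies from (1). Let $\mathbf B(u)$ be a B-spline basis of dimension $q_n$, with fixed order and equally spaced knots. Let $\tilde{\boldsymbol\beta}$ be the coefficient of $\mathbf x$ in the least squares regression of $Y$ on $(\mathbf x,\mathbf B(U))$, using all $n$ observations.

Fix $a\ge1/2$ and set $w_j=\|\tilde{\boldsymbol\beta}_j\|^{-a}$. An infinite weight forces its group to zero. For $I\subset\{1,\dots,n\}$ define
$$L_I(\boldsymbol\beta,\boldsymbol\alpha)=\frac1{|I|}\sum_{i\in I}\bigl(Y_i-\mathbf x_i^T\boldsymbol\beta-\mathbf B(U_i)^T\boldsymbol\alpha\bigr)^2+\lambda\sum_{j=1}^{p_n}w_j\|\boldsymbol\beta_j\|^\gamma. \tag{3}$$
On the full sample, this is the criterion of [1], divided by $n$, with $\lambda_j=n\lambda w_j$.

Fix $K\ge2$, let $n$ be a multiple of $K$, and split the indices into equal folds $I_1,\dots,I_K$ independently of the data. Let $(\hat{\boldsymbol\beta}^v,\hat{\boldsymbol\alpha}^v)$ be any global minimizer of $L_{I_v^c}$, and put
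$$CV(\lambda,\gamma)=\sum_{v=1}^K\sum_{i\in I_v}\bigl(Y_i-\mathbf x_i^T\hat{\boldsymbol\beta}^v-\mathbf B(U_i)^T\hat{\boldsymbol\alpha}^v\bigr)^2.$$
Let $\Gamma\subset(0,1)$ be a fixed compact set with largest element $\bar\gamma$. The candidate set is
$$\mathcal T_n=\bigl\{(\lambda,\gamma):\gamma\in\Gamma,\ \lambda\ge(T_n/\sqrt n)^{2+a-\gamma}\bigr\},\qquad T_n\to\infty,\quad T_n=O(\log n). \tag{4}$$
The sequence $T_n$ may diverge arbitrarily slowly.

Choose any $(\hat\lambda,\hat\gamma)\in\mathcal T_n$ whose score is within $1/n$ of $\inf_{\mathcal T_n}CV$. The estimator $\hat{\boldsymbol\beta}$ is any global minimizer of (3) on the full sample at $(\hat\lambda,\hat\gamma)$.

## 3 Asymptotic properties

Let $\mathcal A=\{j:\boldsymbol\beta_{0j}\ne0\}$, $k_n=|\mathcal A|\ge1$ and $m_n=p_n-k_n$. The subscripts $(1)$ and $(2)$ denote the groups inside and outside $\mathcal A$. Put $\mathbf g(U)=E(\mathbf x\mid U)$, $\tilde{\mathbf x}=\mathbf x-\mathbf g(U)$ and $\Omega=E\tilde{\mathbf x}\tilde{\mathbf x}^T$, with corresponding blocks $\Omega_{11},\Omega_{12},\Omega_{21},\Omega_{22}$. The oracle estimator $\hat{\boldsymbol\beta}^o$ comes from least squares on $(\mathbf x_{(1)},\mathbf B(U))$ and vanishes outside $\mathcal A$.

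Two conditions concern the spline approximation.

**(C1)** $U$ has a density bounded above and below by positive constants.

**(C2)** The function $f$ and all components of $\mathbf g$ lie in a fixed Hölder ball of smoothness $r$, and the spline order is at least $r$.

The others concern the regression.

**(A1)** The eigenvalues of $\Omega$ lie in a fixed interval $[\tau_1,\tau_2]\subset(0,\infty)$.

**(A2)** The norms $\|\boldsymbol\beta_{0j}\|$, $j\in\mathcal A$, lie in a fixed compact subset of $(0,\infty)$.

**(A3)** $\max_jd_j=O(1)$, $m_n\to\infty$, $(p_n+q_n)^2/n\to0$ and $nq_n^{-2r}\to0$.

**(A4)** The error has a fixed law with variance $\sigma^2>0$ and finite fourth moment, and $\sup_{\|u\|=1}E(u^T\tilde{\mathbf x})^4=O(1)$.

Relative to Theorem 3.3 of [1], we add three requirements: $m_n\to\infty$, $q_n^2=o(n)$, and fourth moments in all directions rather than only along coordinates. The two conditions on $q_n$ are compatible whenever $r>1$. The conditions of [1] on the individual $\lambda_j$ are no longer assumed.

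**Theorem 3.1 (Oracle property)** *Assume* (C1), (C2), (A1)–(A4) *and $a<a_K(\bar\gamma)$. Then*

(i) $\Pr(\{j:\hat{\boldsymbol\beta}_j\ne0\}=\mathcal A)\to1$;

(ii) $\sqrt n\,\|\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}^o\|\xrightarrow{P}0$;

(iii) *for every deterministic sequence of unit vectors $\boldsymbol\omega_n$,*
$$\frac{\sqrt n\,\boldsymbol\omega_n^T(\hat{\boldsymbol\beta}_{(1)}-\boldsymbol\beta_{0(1)})}{(\boldsymbol\omega_n^T\Omega_{11}^{-1}\boldsymbol\omega_n)^{1/2}}\xrightarrow{D}N(0,\sigma^2).$$

The condition $a<a_K(\bar\gamma)$ does not involve the covariance, the group sizes or the error law. The next theorem shows that $a_K$ cannot be increased.

**Theorem 3.2 (Sharpness)** *Assume* (C1), (C2), (A1)–(A4), *that $\Omega$ is the identity, and that $T_n^2=o(\log m_n)$. If $a>a_K(\bar\gamma)$, then for every $c<1$,*
$$\Pr\bigl(\#\{j\notin\mathcal A:\hat{\boldsymbol\beta}_j\ne0\}\ge m_n^{c}\bigr)\to1.$$

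In this sense, uncorrelated covariates are the least favourable case.

## 4 Choice of the tuning parameters

### 4.1 The bridge index

For the weights used in [1] we have $a=1$, and $a<a_K(\gamma)$ is equivalent to
$$\gamma<\gamma_K=\frac{3K-1-\sqrt{(K-1)(5K-1)}}{2K}.$$

| $K$ | 2 | 5 | 10 | limit as $K\to\infty$ |
|---|---|---|---|---|
| $\gamma_K$ | $1/2$ | $0.420\ldots$ | $2/5$ | $(3-\sqrt5)/2$ |

Thus, in the setting of Theorem 3.2, the common choice $\gamma=1/2$ fails for every $K\ge3$. Adding smaller indices to $\Gamma$ does not repair it.

### 4.2 The penalty level

A slowly diverging $T_n$ leaves severely overfitted models among the candidates. If $T_n^2=o(\log m_n)$, the training fits at the floor keep $m_ne^{-O(T_n^2)}$ null groups, by Lemma A.4 and the proof of Lemma A.1. Theorem 3.1 says that cross-validation rejects these models.

If instead $T_n^2/\log m_n\to\infty$, the floor itself excludes them. The conclusions of Theorem 3.1 then hold without the condition $a<a_K(\bar\gamma)$, because Lemma A.1 makes the conclusion of Lemma A.3 vacuous.

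## 5 Discussion

Reusing the validation data in the weights preserves the oracle property below an explicit value of the bridge index and can destroy it above that value.

We do not settle the boundary case $a=a_K(\bar\gamma)$, penalty levels below the floor, or the exact threshold for a given correlated design. The number of folds is fixed, so the leave-one-out shortcut of [1] is not covered. As in [1], the results concern global minimizers and $p_n=o(\sqrt n)$. They are asymptotic, and we make no claim about finite-sample accuracy.

## Appendix

We drop the subscript $n$ from $p,k,m,q$ and write w.h.p. for "with probability tending to one". Positive constants $c,C$ depend only on $a,K,\Gamma$ and the constants in the conditions. Dividing $Y$ by $\sigma$ changes $T_n$ by a constant factor, so we take $\sigma=1$. Put
$$\pi=1-1/K,\qquad\Sigma=\Omega_{22}-\Omega_{21}\Omega_{11}^{-1}\Omega_{12}.$$
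The eigenvalues of $\Sigma$ lie in $[\tau_1,\tau_2]$. For a set $J$ of groups, $\delta_J$ is the vector $\delta$ with all other groups set to zero. Let $\ell(s)=s\log(em/s)$ for $0<s\le m$, and $\ell(s)=m$ for $s>m$.

### A.1 A Gaussian problem

Let $z\sim N(0,\Sigma/\pi)$ and $y\sim N(0,\Sigma/(1-\pi))$ be independent. They represent the training and validation scores of the null groups. Put $z_0=\pi z+(1-\pi)y$ and $b=\Sigma^{-1}z_0$; the vector $b$ represents the least squares estimate. Then
$$\operatorname{Cov}\begin{pmatrix}z\\z_0\end{pmatrix}=\begin{pmatrix}1/\pi&1\\1&1\end{pmatrix}\otimes\Sigma, \tag{5}$$
so the covariance of $(z,b)$ has eigenvalues in $[c,C]$.

For $t\ge T_n$, $\gamma\in\Gamma$ and any $\hat b$ with $\|\hat b-b\|\le1$, define
$$Q(\delta)=\delta^T\Sigma\delta,\qquad P(\delta)=t^{2+a-\gamma}\sum_j\|\hat b_j\|^{-a}\|\delta_j\|^\gamma,\qquad F(\delta)=Q(\delta)-2z^T\delta+P(\delta).$$
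Fix a constant $C_0$ and a deterministic sequence $\epsilon_n\to0$ of positive numbers. Call $\delta$ a *near-minimizer* if, for some such $(t,\gamma,\hat b)$,

**(N1)** the $j$th term of $P(\delta)$ is at most $C_0\|\delta_j\|^2$ for every $j$;

**(N2)** $F(\delta)\le F(\delta')+\epsilon_n\{1+Q(\delta)+Q(\delta')\}$ for every $\delta'$.

For a near-minimizer we write $Q=Q(\delta)$, $P=P(\delta)$ and $N=Q/t^2$, and we let $s$ be its number of nonzero groups. All bounds below are uniform over near-minimizers and their parameters.

**Lemma A.1** *W.h.p., every nonzero near-minimizer satisfies*
$$N\ge\max\{c,me^{-Ct^2}\},\qquad s\le CN,\qquad Q\le C\ell(s),\qquad Q\le me^{-ct^2}. \tag{6}$$
*Moreover, for each fixed $C'$ there is a $C$ such that*
$$\|z_J\|^2+\|y_J\|^2\le CQ\quad\text{whenever }|J|\le C'N. \tag{7}$$

*Proof* For fixed $J$, we have $\|z_J\|^2\le C(|J|+x)$ with probability at least $1-e^{-x}$, and likewise for $y$ and $b$. Also $\binom ms\le e^{\ell(s)}$ and $\sum_{s=1}^me^{-\ell(s)}\to0$. Hence w.h.p.
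$$\|z_J\|^2+\|y_J\|^2+\|\hat b_J\|^2\le C\ell(|J|)\quad\text{for all nonempty }J. \tag{8}$$

Next let $J(t)=\{j:\|z_j\|\ge(\tau_2+1)t,\ \|b_j\|\ge2t\}$. By (5), $(z,b)$ is a constant multiple of a standard normal vector plus an independent remainder. Given the remainder, the events $j\in J(t)$ are independent. Each has probability at least $e^{-Ct^2}$ for $t\ge1$, since shifting a centred normal variable increases its two-sided tails. Apply a binomial tail bound at integer $t$ and use monotonicity. For suitable $C_1$ and $c_1=1/(2C_1)$, we get w.h.p.
$$|J(t)|\ge me^{-C_1t^2}\ge\sqrt m\qquad(1\le t^2\le c_1\log m). \tag{9}$$

Since $F(2\delta)\le2F(\delta)+2Q$, condition (N2) gives $-F(\delta)\le3Q+1$. A second use of (N2) yields
$$-F(\delta')-\epsilon_nQ(\delta')\le4Q+2\quad\text{for all }\delta'. \tag{10}$$
This also holds when $\delta=0$. Take $\delta'_j=tz_j/\|z_j\|$ on $J(t)$ and zero elsewhere. The left side of (10) is then at least $|J(t)|t^2$, which proves the first bound in (6) for $t^2\le c_1\log m$. For larger $t$, (8) gives $\max_j\|\hat b_j\|\le Ct$. By (N1), each nonzero group then has norm at least $ct$, and the first bound follows again.

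If $s>N$, then $\ell(s)/s\le Ct^2$. By (8), at least half of the nonzero groups have $\|\hat b_j\|\le Ct$, and hence $\|\delta_j\|\ge ct$. Thus $s\le CN$ in all cases. The lower bound on $N$ also gives $\ell(C'N)\le CQ$, which proves (7).

Finally, (N2) with $\delta'=0$ gives $Q\le2z^T\delta+o(Q)$, so $Q\le C\ell(s)$ by (8). Together with $st^2\le CQ$, this implies $s\le em\,e^{-ct^2}$. The last bound in (6) follows from $\ell(s)\le C\sqrt{sm}$ and $t\to\infty$. ∎

In particular, $Q\ge cT_n^2\to\infty$, and there is no nonzero near-minimizer when $t^2/\log m$ is large.

By (N1), $P\le CQ$. Applying (N2) to $\delta'=(1\pm\sqrt{\epsilon_n})\delta$ and then to $\delta'=0$ gives
$$2z^T\delta=2Q+\gamma P+o(Q),\qquad(1-\gamma)P\le Q+o(Q). \tag{11}$$
The choice $\delta'=\delta-\sqrt{\epsilon_n}\,\delta_J$ does not increase the penalty, so
$$\delta_J^T\Sigma\delta\le z^T\delta_J+o(Q)\quad\text{for all }J. \tag{12}$$

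The next lemma shows that groups much larger than $t$ carry little of $Q$.

**Lemma A.2** *Fix $\theta\in(0,1)$ and put $M=\theta^{-2}$. W.h.p., every nonzero near-minimizer satisfies $\|\delta_B\|^2\le C\theta Q$, where $B=\{j:\|\delta_j\|>Mt\}$ and $C$ does not depend on $\theta$.*

*Proof* We may assume that $B$ is nonempty. Round each entry of $\delta$ towards zero to a multiple of $\theta t$, obtaining $\bar\delta$. Since $s\le CN$, we have $\|\delta-\bar\delta\|\le C\theta\sqrt Q$. Define
$$J_0=B,\qquad J_{i+1}=J_i\cup\{j:\|(\Sigma\bar\delta_{J_i})_j\|>\theta t\},\qquad0\le i<\lceil\theta^{-2}\rceil.$$
Each step adds at most $CN/\theta^2$ groups, so $|J_i|\le C_\theta N$ for all $i$.

The set $J_{i+1}$ is determined by $J_i$ and the integer vector $\bar\delta_{J_i}/(\theta t)$. The dimension and squared norm of this vector are at most $C_\theta N$, so it has at most $e^{C_\theta N}$ possible values. Consequently, for given $|B|$ and $\lceil N\rceil$, all the $J_i$ belong to a deterministic family of at most $\exp\{\ell(|B|)+C_\theta\lceil N\rceil\}$ sets.

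Apply the Gaussian tail bound to this family, with total failure probability $\exp\{-\ell(|B|)-\lceil N\rceil\}$, and sum over the two integers. W.h.p., in all cases,
$$\|z_{J_i}\|^2\le C\ell(|B|)+C_\theta N.$$
Now $|B|\le CN/M^2$ and $N\ge me^{-Ct^2}$, so $\ell(|B|)\le CQM^{-2}\log(eM)\le C\theta^2Q$. Also $N=o(Q)$. Hence $\|z_{J_i}\|\le C\theta\sqrt Q$ for large $n$.

By the pigeonhole principle, some consecutive pair $J=J_i$, $J'=J_{i+1}$ satisfies $\|\delta_{J'\setminus J}\|\le\theta\|\delta\|$. The definition of $J'$ gives
$$|\delta_J^T\Sigma\delta_{J'^c}|\le\theta t\sum_j\|\delta_j\|+C\|\delta-\bar\delta\|\,\|\delta\|\le C\theta Q.$$
Therefore (12) yields
$$\delta_J^T\Sigma\delta_J\le z^T\delta_J+C\theta Q\le C\theta Q.$$
Since $B\subset J$, the lemma follows. ∎

We now bound the validation score along a near-minimizer. Locating a minimizer by comparing the values of perturbed Gaussian optimization problems is a familiar strategy; see [16]. Here the comparison comes from the $2\times2$ matrix in (5), which is why $\Sigma$ does not enter the result.

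**Lemma A.3** *If $a<a_K(\bar\gamma)$, there is $c_0>0$ such that, w.h.p., every nonzero near-minimizer satisfies $2y^T\delta\le(1-c_0)Q$.*

*Proof* *Step 1: a perturbation that reduces the covariance.* Put $\nu=1-\bar\gamma$, $\mu_1=\rho\nu^2/\pi$ and $\mu_2=\rho$. Take $\rho$ slightly larger than $\rho_0=(1+2\nu/\pi+\nu^2/\pi)^{-1}$. Then $|1-\mu_1-\mu_2|<2\sqrt{\mu_1\mu_2/\pi}$, so
$$W=\begin{pmatrix}2\mu_1/\pi&\mu_1+\mu_2-1\\\mu_1+\mu_2-1&2\mu_2\end{pmatrix}$$
is positive definite. The hypothesis says $a/\nu<1+\nu/\pi$. Thus, for $\rho$ close enough to $\rho_0$,
$$\chi:=\mu_1+\frac{\mu_1+a\mu_2}{\nu}=\rho\Bigl(\frac{\nu^2}\pi+\frac\nu\pi+\frac a\nu\Bigr)<1. \tag{13}$$

For a small fixed $\eta>0$ let
$$z'=(1-\eta\mu_1)z+\eta y,\qquad b'=(1-\eta\mu_2)b.$$
We have $\operatorname{Cov}(y,z)=0$ and $\operatorname{Cov}(y,z_0)=\Sigma$. By (5), the covariance of $(z,\Sigma b)$ minus that of $(z',\Sigma b')$ is $(\eta W+O(\eta^2))\otimes\Sigma$, which is positive definite. Hence $(z,b)$ has the law of $(z',b')$ plus independent centred Gaussian noise of bounded covariance.

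*Step 2: comparison of minima.* Fix $\theta\in(0,1)$ and $M=\theta^{-2}$, and define $u>0$ by $M^2u^a=\theta$. Consider integers $R$ and $t_*$ with $T_n\le t_*\le C\sqrt R$, and multiples $\gamma_*$ of $1/R$ in $[\min\Gamma,1]$. Let $\mathcal D$ be the set of $\delta'$ that have at most $C_2R/t_*^2$ nonzero groups and satisfy
$$\|\delta'\|^2\le C_2R,\qquad\max_j\|\delta'_j\|\le Mt_*.$$
Here $C_2$ is a large constant independent of $\theta$. Define
$$\Psi(z,b)=\min_{\delta'\in\mathcal D}\Bigl\{Q(\delta')-2z^T\delta'+t_*^2\sum_j\|\delta'_j/t_*\|^{\gamma_*}\bigl(u\vee\|b_j/t_*\|\bigr)^{-a}\Bigr\}.$$
Each nonzero penalty term is $C_\theta t_*$-Lipschitz in $b_j$, so $\Psi$ is $C_\theta\sqrt R$-Lipschitz.

Hold a minimizer for $(z',b')$ fixed and add the independent noise from Step 1. The change in the linear term has mean zero, and the mean change in the penalty is at most $C_\theta R/t_*$. Thus
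$$E\Psi(z,b)\le E\Psi(z',b')+C_\theta R/t_*.$$
An $L$-Lipschitz function of a standard normal vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2L^2)}$ [17, Theorem 5.6]. For large $n$ it follows that
$$\Psi(z,b)\le\Psi(z',b')+\theta R, \tag{14}$$
except with probability $2e^{-c_\theta R}$. There are at most $CR^2$ pairs $(t_*,\gamma_*)$ for each $R$, and $R\ge cT_n^2$. So (14) holds w.h.p. for all triples at once.

*Step 3: application to a near-minimizer.* Take $R=\lceil Q\rceil$, $t_*=\lceil t\rceil$ and $\gamma_*=\lceil R\gamma\rceil/R$. On $\mathcal D$, the penalty in $\Psi(z,b)$ differs by $o(Q)$ from
$$P^u(\delta')=t^2\sum_j\|\delta_j'/t\|^\gamma\bigl(u\vee\|\hat b_j/t\|\bigr)^{-a}\le P(\delta'),$$
because there are $O(N)$ terms and each changes by $o(t^2)$. In the same way, the penalty in $\Psi(z',b')$ is at most $(1-\eta\mu_2)^{-a}P(\delta')+o(Q)$.

The vector $\delta-\delta_B$ belongs to $\mathcal D$. By Lemma A.2 and (7),
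$$\Psi(z',b')\le Q-2z'^T\delta+(1-\eta\mu_2)^{-a}P+C\sqrt\theta\,Q. \tag{15}$$

In the other direction, let $\delta^*$ attain $\Psi(z,b)$. Since $\Psi(z,b)\le0$, (7) gives $P^u(\delta^*)\le CQ$. For $B'=\{j:\|\hat b_j\|<ut\}$ we therefore have
$$\|\delta^*_{B'}\|^2\le4M^2u^aP^u(\delta^*)\le C\theta Q.$$
The penalties $P$ and $P^u$ agree at $\delta^*-\delta^*_{B'}$. Using this vector in (N2) gives
$$F(\delta)\le\Psi(z,b)+C\sqrt\theta\,Q. \tag{16}$$

Combine (14)–(16) and divide by $\eta$:
$$2y^T\delta\le2\mu_1z^T\delta+a\mu_2P+C(\eta+\sqrt\theta/\eta)Q.$$
By (11), the first two terms on the right sum to at most
$$\Bigl(\mu_1+\frac{\mu_1+a\mu_2}{1-\gamma}+o(1)\Bigr)Q\le(\chi+o(1))Q.$$
The constant $C$ depends on neither $\eta$ nor $\theta$. In view of (13), it remains to choose $\eta$ small and then $\theta$ small. ∎

### A.2 Reduction to the Gaussian problem

For $(\lambda,\gamma)\in\mathcal T_n$ put
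$$t=\sqrt n\,\lambda^{1/(2+a-\gamma)},\qquad\kappa=\lambda\sqrt{nk},\qquad\hat b=\sqrt n\,\tilde{\boldsymbol\beta}_{(2)}.$$
Since $k=o(\sqrt n)$ and $a\ge1/2$,
$$\kappa=t^{2+a-\gamma}\sqrt k\,n^{-(1+a-\gamma)/2}\to0\quad\text{uniformly for }t\le(\log n)^2. \tag{17}$$
Let $\delta^v=\sqrt n\,\hat{\boldsymbol\beta}^v_{(2)}$ and $Q_v=Q(\delta^v)$, where $v=0$ denotes the full-sample fit at $(\lambda,\gamma)$. Let $\Delta$ be $CV(\lambda,\gamma)$ minus the cross-validation score of oracle least squares.

**Lemma A.4** *On an enlarged probability space there are independent $N(0,K\Sigma)$ vectors $y^1,\dots,y^K$ with the following properties. Put*
$$z^v=\frac1{K-1}\sum_{v'\ne v}y^{v'},\qquad z^0=\frac1K\sum_{v=1}^Ky^v,$$
*and let $F_v$ be $F$ with $z$ replaced by $z^v$. For a deterministic $\epsilon_n\to0$, the following hold w.h.p., simultaneously on $\mathcal T_n$.*

(a) *$\|\hat b-\Sigma^{-1}z^0\|\le1$, and each $\delta^v$, $0\le v\le K$, satisfies* (N1).

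(b) *For $0\le v\le K$ and all $\delta'$,*
$$F_v(\delta^v)\le F_v(\delta')+\epsilon_n\{1+Q_v+Q(\delta')\}+C\kappa(\kappa+\|\delta^v\|+\|\delta'\|).$$

(c) *If $\kappa\le n^{1/4}$ and $\delta^v\ne0$, then $\kappa\le\epsilon_n\|\delta^v\|$.*

(d) *If $\kappa>n^{1/4}$, then $\Delta\ge1$. Otherwise, for some $V\in[c\kappa^2,C\kappa^2]$,*
$$\Bigl|\Delta-V-\frac1K\sum_{v=1}^K\bigl\{Q_v-2(y^v)^T\delta^v\bigr\}\Bigr|\le\epsilon_n\Bigl(1+\kappa^2+\sum_{v=1}^KQ_v\Bigr).$$

(e) *If $\delta^0=0$, then $\sqrt n\,\|\hat{\boldsymbol\beta}^0-\hat{\boldsymbol\beta}^o\|\le C\kappa$.*

*Proof* *Coordinates.* Standard spline theory [18] gives splines $f^*$ and $\mathbf g^*$ that approximate $f$ and each component of $\mathbf g$ uniformly within $Cq^{-r}$. It also shows that an orthonormal basis $\bar{\mathbf B}(U)$ of the spline space satisfies $\|\bar{\mathbf B}\|^2\le Cq$. With $\bar{\mathbf x}=\mathbf x-\mathbf g^*(U)$, form the column vector
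$$\phi=\bigl(\bar{\mathbf B}(U),\ \Omega_{11}^{-1/2}\bar{\mathbf x}_{(1)},\ \bar{\mathbf x}_{(2)}-\Omega_{21}\Omega_{11}^{-1}\bar{\mathbf x}_{(1)}\bigr).$$
Every candidate regression function can be written as $\mathbf x^T\boldsymbol\beta_0+f^*(U)+n^{-1/2}\phi^T\vartheta$. Write $\vartheta=(u,\delta)$, where $u$ covers the first two blocks of $\phi$. Then $\delta=\sqrt n\,\boldsymbol\beta_{(2)}$ and $\sqrt n\|\boldsymbol\beta-\boldsymbol\beta_0\|\le C\|\vartheta\|$.

For $I$ a fold, a training set or the full sample, let
$$G_I=\frac1{|I|}\sum_{i\in I}\phi_i\phi_i^T,\qquad S_I=\frac{\sqrt n}{|I|}\sum_{i\in I}\phi_i\{\varepsilon_i+f(U_i)-f^*(U_i)\}.$$
Up to a constant, $n$ times the mean squared residual on $I$ is $\vartheta^TG_I\vartheta-2S_I^T\vartheta$.

Let $\tilde\phi$ be $\phi$ with $\tilde{\mathbf x}$ in place of $\bar{\mathbf x}$. Its second moment matrix is $G=\operatorname{diag}(\mathrm{Id},\Sigma)$. Also $E\|\tilde\phi\|^4\le C(p+q)^2$ and $\|\phi-\tilde\phi\|\le C\sqrt p\,q^{-r}$. By (A3),
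$$\|G_I-G\|_F=o_P(1),\qquad\Bigl\|S_I-\frac{\sqrt n}{|I|}\sum_{i\in I}\tilde\phi_i\varepsilon_i\Bigr\|=o_P(1),\qquad\|S_I\|=o_P(n^{1/4}), \tag{18}$$
where $\|\cdot\|_F$ is the Frobenius norm. Given the covariates, $S_I$ has mean of norm $o_P(1)$ and covariance at most $KG_I$. Hence, for any matrix $D$ that depends only on the covariates,
$$\|D\|_F=o_P(1)\quad\Longrightarrow\quad\|DS_I\|=o_P(1). \tag{19}$$
Vector remainders below are measured in Euclidean norm.

*Coupling.* We use Theorem 1 of Bonis [19]. For i.i.d. centred vectors $X_i\in\mathbb R^d$ with identity covariance, it bounds the quadratic Wasserstein distance between $n^{-1/2}\sum_iX_i$ and the standard normal law by
$$Cd^{1/4}n^{-1/2}\bigl\|E(X_1X_1^T\|X_1\|^2)\bigr\|_F^{1/2},$$
with $C$ universal. Take $X_i=\Sigma^{-1/2}\tilde\phi_{i,\delta}\,\varepsilon_i$. By (A4) and the Cauchy–Schwarz inequality, the matrix in this bound has operator norm at most $Cd$. The distance is therefore $O(p/\sqrt n)=o(1)$.

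Coupling each fold separately gives independent $y^v$ with $S_{I_v,\delta}=y^v+o_P(1)$. The $\delta$-blocks of the training and full-sample scores are then $z^v+o_P(1)$ and $z^0+o_P(1)$.

*Part* (a). By (19), $G_I^{-1}S_I=G^{-1}S_I+o_P(1)$, which gives the claim about $\hat b$. By (18) and (A2), the weights on $\mathcal A$ also lie in $[c,C]$ w.h.p.

At a minimizer of (3), rescale one nonzero group, adjusting the spline so that the fit changes along $\bar{\mathbf x}_j^T\boldsymbol\beta_j$. The second derivative must be nonnegative, so
$$\gamma(1-\gamma)\lambda w_j\|\boldsymbol\beta_j\|^\gamma\le\frac2{|I|}\sum_{i\in I}(\bar{\mathbf x}_{ij}^T\boldsymbol\beta_j)^2\le C\|\boldsymbol\beta_j\|^2.$$
Multiplying by $n$ gives (N1).

*Parts* (b) *and* (e). Let $I$ be the sample used by fit $v$, and let $\vartheta^o=(G_{I,uu}^{-1}S_{I,u},0)$ be its oracle fit. By (19), for each of our index sets $I'$,
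$$\vartheta^o=(S_{I,u},0)+o_P(1),\qquad G_{I'}\vartheta^o=(S_{I,u},0)+o_P(1). \tag{20}$$
With $h=\vartheta-\vartheta^o=(h_u,\delta)$, the increment of $nL_I$ from the oracle fit is
$$h^TG_Ih-2\{z^v+o_P(1)\}^T\delta+P(\delta)+A(h), \tag{21}$$
where $A(h)$ is the increment of the penalty on $\mathcal A$.

The inequality $|x^\gamma-x_0^\gamma|\le x_0^{\gamma-1}|x-x_0|$, valid for $x\ge0$ and $x_0>0$, shows that $|A(h)|\le C\kappa\|h\|$ for every $h$. Compare the minimizer of (21) with $(0,\delta')$, using (18) and $\|h_u\|^2/2-C\kappa\|h_u\|\ge-C\kappa^2$. This proves (b). Comparison with $h=0$ proves (e) and also shows that the minimizer satisfies
$$\|h\|\le C\kappa+o_P(n^{1/4}). \tag{22}$$

*Part* (c). W.h.p., $\max_j\|\hat b_j\|\le C\sqrt{\log n}$. If $\delta^v\ne0$ and $\kappa\le n^{1/4}$, then (N1) gives
$$\Bigl(\frac{\|\delta^v\|}{\kappa}\Bigr)^{2-\gamma}\ge\frac{c\,n^{(1+a-\gamma)/2}}{\sqrt k\,\kappa^{1-\gamma}(\log n)^{a/2}}\ge\frac{c\,n^{(2a-\bar\gamma)/4}}{(\log n)^{a/2}}\to\infty.$$

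*Part* (d). Now let $I=I_v^c$ and $\xi^v=S_{I_v,u}-S_{I,u}$. By (20), the contribution of fold $v$ to $K\Delta$ is
$$h^TG_{I_v}h-2(\xi^v)^Th_u-2(y^v)^T\delta^v+o_P(1)\|h\|. \tag{23}$$
If $\|h\|\le c\sqrt n$ with $c$ small, the fitted groups in $\mathcal A$ are bounded away from zero. Stationarity in $u$ then reads
$$G_{I,uu}h_u+G_{I,u\delta}\delta^v=\zeta^v, \tag{24}$$
where $\zeta^v=-\tfrac12\nabla_uA(h)$ has norm between $c\kappa$ and $C\kappa$. Thus $\|h\|\ge c\min(\kappa,\sqrt n)$ in all cases. If $\kappa>n^{1/4}$, the quadratic term dominates (23) by (18), and $\Delta\ge1$.

If $\kappa\le n^{1/4}$, then (22) puts the fitted coefficients within $Cn^{-1/4}$ of $\boldsymbol\beta_0$. Let $\zeta$ be defined as $\zeta^v$, but with the gradient evaluated at $\boldsymbol\beta_0$. It is common to all folds, and $\|\zeta^v-\zeta\|\le C\kappa n^{-1/4}$. Solve (24) for $h_u$, and apply (19) to $G_{I,uu}^{-1}-\mathrm{Id}$ and $G_{I,\delta u}G_{I,uu}^{-1}$. Since $\|\xi^v\|=o_P(n^{1/4})$, we obtain
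$$\|h_u-\zeta\|+|(\xi^v)^T(h_u-\zeta)|=o_P(1)(\kappa+\|\delta^v\|).$$
Finally, $\sum_v\xi^v=0$. Summing (23) proves (d) with $V=\|\zeta\|^2$.

All the $o_P(1)$ factors have bounds free of $(\lambda,\gamma)$, so one deterministic sequence $\epsilon_n\to0$ dominates them w.h.p. ∎

### A.3 Proofs of the theorems

For $1\le v\le K$, the pair $(z^v,y^v)$ has the law used in Section A.1, and $\pi z^v+(1-\pi)y^v=z^0$. By Lemma A.4(a)–(c), $\delta^v$ is a near-minimizer of $F_v$ in each of two cases: when $\kappa=o(1)$, and when $\kappa\le n^{1/4}$ and $\delta^v\ne0$. We enlarge the tolerance in (N2) as needed and work on the intersection of the events in the lemmas.

*Proof of Theorem 3.1* Lemmas A.3 and A.4(d) give
$$\Delta\ge c\Bigl(\kappa^2+\sum_{v=1}^KQ_v\Bigr)-o(1)\qquad(\kappa\le n^{1/4}),$$
and $\Delta\ge1$ for larger $\kappa$.

Consider a candidate with $t=(\log n)^2$. It has $\kappa=o(1)$ by (17), and $\delta^1=\dots=\delta^K=0$ by Lemma A.1. Hence $\Delta=o(1)$ at this candidate. At $(\hat\lambda,\hat\gamma)$ we must therefore have $\kappa=o(1)$ and $\sum_{v\ge1}Q_v=o(1)$. By Lemma A.1, $\delta^1=\dots=\delta^K=0$ there as well.

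It remains to treat the full-sample fit at $(\hat\lambda,\hat\gamma)$. Lemma A.4(b) gives
$$F_v(\delta')\ge-o(1)\{1+Q(\delta')\}\quad(1\le v\le K,\ \text{all }\delta'),\qquad F_0(\delta^0)\le o(1)(1+Q_0).$$
The weights are common to all folds, so $F_0=K^{-1}\sum_{v\ge1}F_v$. It follows that $F_v(\delta^0)\le o(1)(1+Q_0)$ for every $v$. Thus $\delta^0$ is a near-minimizer of every $F_v$.

Suppose $\delta^0\ne0$. Then $Q_0\ge cT_n^2$, and Lemma A.3 gives $2(y^v)^T\delta^0\le(1-c_0)Q_0$ for all $v$. Averaging over $v$ yields
$$F_0(\delta^0)\ge Q_0-2(z^0)^T\delta^0\ge c_0Q_0,$$
a contradiction. Hence $\delta^0=0$.

Lemma A.4(e) now gives (ii). With (A2) and $\|\hat{\boldsymbol\beta}^o-\boldsymbol\beta_0\|=o_P(1)$, this gives (i). By (18) and (20),
$$\sqrt n(\hat{\boldsymbol\beta}^o_{(1)}-\boldsymbol\beta_{0(1)})=\Omega_{11}^{-1}n^{-1/2}\sum_i\tilde{\mathbf x}_{i(1)}\varepsilon_i+o_P(1).$$
Lyapunov's theorem applies by (A1) and (A4), and (iii) follows. ∎

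*Proof of Theorem 3.2* Here $\Sigma=\mathrm{Id}$ and $b=z^0$. We first show that the candidate $\gamma=\bar\gamma$, $t=T_n$ has a large negative $\Delta$.

*Step 1: the most likely way for a null group to enter.* For $\rho,\Lambda>0$, minimizing along rays shows that the function $x\mapsto\rho\|x\|^2-2z^Tx+\Lambda\|x\|^\gamma$ takes a negative value exactly when
$$\|z\|^{2-\gamma}>c_\gamma\Lambda\rho^{1-\gamma}, \tag{25}$$
where $c_\gamma>0$ depends only on $\gamma$.

For $z,y\in\mathbb R^d$, a small $c_2>0$ and a small $\eta\ge0$, put
$$\mathcal I(z,y)=\tfrac12\{\pi\|z\|^2+(1-\pi)\|y\|^2\},\qquad H_\eta(z,y)=\frac{\|z-\eta y\|^{2-\gamma}\,\|\pi z+(1-\pi)y\|^a}{\{1-\eta(1+2c_2)\}^{1-\gamma}}.$$
The maximizers of $H_0$ on $\{\mathcal I=1\}$ have $y=\varrho z$, where $\varrho\ge0$ maximizes
$$\{\pi+(1-\pi)\varrho\}^a\{\pi+(1-\pi)\varrho^2\}^{-(2+a-\gamma)/2}.$$
The derivative of this expression has the sign of the strictly decreasing function
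$$a\pi(1-\varrho)-(2-\gamma)\varrho\{\pi+(1-\pi)\varrho\}.$$
At $\varrho=(1-\gamma)/(2-\gamma)$, this function equals $\pi\{a-a_K(\gamma)\}/(2-\gamma)>0$. So the maximizing $\varrho$ exceeds $(1-\gamma)/(2-\gamma)$. For small $c_2$, every maximizer therefore satisfies
$$\partial_\eta\log H_\eta\big|_{\eta=0}=-(2-\gamma)\varrho+(1-\gamma)(1+2c_2)<0.$$

By compactness, $\max H_\eta<\max H_0$ on $\{\mathcal I=1\}$ for a small fixed $\eta>0$. By homogeneity,
$$\mathcal I_\eta:=\min\{\mathcal I:H_\eta\ge c_\gamma\}>\mathcal I_0.$$
The value $\mathcal I_0$ does not depend on $d$. We take the smallest $\mathcal I_\eta$ over the finitely many possible group sizes.

*Step 2: the score at the floor.* Fix a fold and drop its index. By (17), its fit $\delta$ satisfies (N2). Fix $\theta\in(0,\mathcal I_\eta-\mathcal I_0)$. For each group size, choose an open ball on whose closure $H_0>c_\gamma$ and $\mathcal I<\mathcal I_0+\theta$.

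The groups are independent and $t^2=o(\log m)$. So w.h.p. at least $me^{-(\mathcal I_0+\theta)t^2}$ of the vectors $(z_j,y_j)/t$ lie in these balls. By (25), each such group admits a coefficient of norm $O(t)$ that contributes at most $-ct^2$ to $F$. Inequality (10) gives
$$Q\ge me^{-(\mathcal I_0+\theta)t^2}=m^{1-o(1)}. \tag{26}$$

Now consider the separable function
$$\tilde F(\delta')=F(\delta')+\eta\{2y^T\delta'-(1+2c_2)Q(\delta')\}.$$
Its $j$th term is at least $-C\,\mathcal I(z_j,y_j)$. By (25) and $\|\hat b_j\|\le\|b_j\|+1$, that term can be negative only if $\mathcal I(z_j,y_j)\ge(\mathcal I_\eta-o(1))t^2$. Since $2\mathcal I(z_j,y_j)\sim\chi^2_{2d_j}$, Markov's inequality and (26) show that w.h.p.
$$\min\tilde F\ge-me^{-(\mathcal I_\eta-o(1))t^2}=-o(Q).$$
Also $F(\delta)\le o(Q)$ by (N2). Hence $\tilde F(\delta)-F(\delta)\ge-o(Q)$, which implies $2y^T\delta\ge(1+c_2)Q$. This holds in every fold, so Lemma A.4(d) gives $\Delta\le-m^{1-o(1)}$.

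*Step 3: the selected model.* The same upper bound on $\Delta$ holds at $(\hat\lambda,\hat\gamma)$. At that point, Lemma A.4(d) gives $\kappa\le n^{1/4}$ and, with (7),
$$\Delta\ge-1-C\sum_{v=1}^KQ_v.$$
So some $Q_v\ge m^{1-o(1)}$. The last bound in (6) forces the selected $t$ to satisfy $t^2=o(\log m)$.

By (17) and Lemma A.4(b), $\delta^0$ then satisfies (N2) for $F_0$. The bounds (8) and (9) also hold with $z$ replaced by $z^0$, since $z^0=b$ is standard normal. As in Lemma A.1, inequality (10) and comparison with zero give
$$me^{-Ct^2}\le Q_0\le C\ell(s_0)\le Cs_0\log(em),$$
where $s_0$ is the number of selected null groups. Therefore $s_0\ge m^{1-o(1)}$. ∎
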